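# Optimal robustness bounds from the closest pair: What Gaussian processes can and cannot guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maeshima and Otsuka bounded the success probability of an adversarial example (AE) against a Gaussian process (GP) using the perturbation norm $r$ and the distance $\Delta$ between the closest training points with different labels. They assumed that the remaining data hardly affect the prediction. We determine what is possible without that assumption. For GP classification with at most $N$ points in $\mathbb R^D$, the best worst-case success probability over all kernels is, up to absolute constants,
$$\min\Big\{1,\ \frac r\Delta\,\min(D,\log N)\Big\}.$$
A Matérn kernel attains it. The lower bound covers non-stationary kernels, and it has a counterpart for i.i.d. data on which the test error is arbitrarily small. For GP regression on the labels, the model they study, every isotropic kernel admits an AE at distance $e^{-cD}\Delta$ on some dataset. A closest-pair guarantee with polynomial dependence on the dimension therefore exists, but among isotropic kernels it requires a change of likelihood.

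**Keywords:** Gaussian Processes · Adversarial Examples · Minimax Robustness Bounds

## 1 Introduction

### 1.1 Adversarial Example

An adversarial example (AE) is an input that a classifier mislabels although it lies very near a correctly labelled one [9]. The geometry of the data does not force such failures. In standard image datasets, the distance $\Delta$ between the classes is well above the usual attack radius $r$ [27]. If $d_\pm$ are the distances from an input to the two classes, the rule that outputs $+1$ with probability $d_-/(d_++d_-)$ errs with probability at most $r/\Delta$ within distance $r$ of any training point.

Maeshima & Otsuka [18] sought a guarantee of this kind for Gaussian processes (GPs). They proposed to improve it through the kernel, which for an infinitely wide network means through the activation function [16]. Their bound rests on an *$\epsilon$-proximity* assumption: near the attacked point, the predictive mean has the correct sign and is close to the mean computed from the closest pair alone.

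This leaves two questions. Does a closest-pair bound hold for every dataset? How small can the choice of kernel make it?

### 1.2 Related Researches

Cardelli, Kwiatkowska, Laurenti & Patane [6], Blaas et al. [4] and Smith, Grosse, Backes & Álvarez [24] compute certificates for a given trained GP. Bhattacharjee & Chaudhuri [3] prove that nearest neighbors and rapidly decaying kernel smoothers are asymptotically robust on separated data.

On the negative side, Belkin, Hsu & Mitra [2] and Hou, Peng & Yang [13] show that interpolating noisy labels creates AEs. Frei, Vardi, Bartlett & Srebro [7] show that gradient flow selects non-robust two-layer networks on clustered data. Yadav et al. [26] compare the robustness of kernel machines experimentally.

The present results differ in two respects. First, the upper bound is known before training and is uniform over datasets. Second, the lower bounds use noiseless, separated labels and hold however the kernel is chosen within the stated class. We know of no earlier matching bounds of this kind.

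Several ingredients are borrowed. The representation of the posterior mean with nonnegative weights appears in Opper & Winther [19]. Lemma 3 is an affine form of a standard estimate for halfspaces [1]. Our hard datasets encode the label in a small displacement, as in work on non-robust features [5, 14]. The proof of Theorem 2 uses the cumulative information gain of Bayesian prediction [12] and recursive majority voting with the minimax theorem [8, 21]. Its outline resembles the packing arguments of differential privacy [10].

### 1.3 Contributions

- We find the optimal closest-pair bound for GP classification, up to absolute constants, for all $r,\Delta,D$ and $N\ge3$ (Theorem 1).
- We show that every kernel is accurate but not robust on some separated distribution, at the radius where that bound stops being informative (Theorem 2).
- We show that the best radius an isotropic kernel can guarantee in GP regression is exponentially small in $D$ (Theorem 3). No such kernel makes the assumption of [18] dispensable.

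## 2 Theoretical Results

### 2.1 Problem Formulation

A *dataset* $\mathcal D$ is a finite set of pairs $(x_i,y_i)\in\mathbb R^D\times\{\pm1\}$. It is *$\Delta$-separated* if inputs with different labels are at Euclidean distance at least $\Delta$. Inputs with the same label may be arbitrarily close.

A *kernel* is a symmetric function $k$ whose Gram matrices at distinct points are positive definite. Neither continuity nor stationarity is assumed unless stated. Let $f$ be the centred GP with covariance $k$. As in [18], the classifier outputs the sign of a posterior sample of $f(x)$. We consider two posteriors.

- **GP classification** conditions on $y_if(x_i)>0$ for all $i$. This is the noiseless threshold likelihood [19, 20].
- **GP regression** conditions on $f(x_i)=y_i$ for all $i$. This is the model of [18]. Its predictive mean $\mu_{\mathcal R}$ is the interpolant of least norm in the reproducing kernel Hilbert space $\mathcal H$.

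Let $Q_{\mathcal D}$ be the classification posterior, and put $\operatorname{err}_{\mathcal D}(x,y)=Q_{\mathcal D}(yf(x)\le0)$. For $N\in\{3,4,\dots,\infty\}$, the *maximum success probability* (MSP) is
$$\phi_k(r;\Delta,N)=\sup\big\{\operatorname{err}_{\mathcal D}(x_*,y):\ \mathcal D\text{ is }\Delta\text{-separated},\ |\mathcal D|\le N,\ (x,y)\in\mathcal D,\ |x_*-x|\le r\big\}.$$
Throughout, $d=\min(D,\log N)\ge1$, and $\Phi$ is the standard normal distribution function.

The MSP also controls test points. Conditioning $Q_{\mathcal D}$ on $yf(x)>0$ is the same as adding $(x,y)$ to the data. Hence, if $\mathcal D\cup\{(x,y)\}$ is $\Delta$-separated with at most $N$ points and $|x_*-x|\le r$, then
$$\operatorname{err}_{\mathcal D}(x_*,y)\le\operatorname{err}_{\mathcal D}(x,y)+\phi_k(r;\Delta,N).\tag{1}$$

### 2.2 Maximum Success Probability of AE under the Best Kernel

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for all $D\ge1$, $N\ge3$ and $r,\Delta>0$,*
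$$c\min\Big\{1,\frac{rd}\Delta\Big\}\ \le\ \inf_k\phi_k(r;\Delta,N)\ \le\ C\min\Big\{1,\frac{rd}\Delta\Big\}.$$
*The upper bound is attained, for all $r$ simultaneously, by the Matérn kernel*
$$k(x,x')=\Big(1+\frac{|x-x'|}\ell\Big)e^{-|x-x'|/\ell},\qquad \ell=\frac\Delta{30d}.\tag{2}$$

*Proof sketch.* Each training point pushes the posterior mean towards its own label with a nonnegative weight (Lemma 1). The total weight in a small region is bounded however many points it contains, so the opposite class has little influence (Lemma 2). Log-concavity turns this into a probability bound (Lemma 3). The lower bound follows from Theorem 2 and (1). See Appendices A.2 and A.4. ∎

### 2.3 Remarks on Theorem 1

- The upper bound is uniform over datasets, so $\Delta$ in (2) may be the observed closest-pair distance.
- Taking $N=\infty$ gives the bound $CrD/\Delta$ for every sample size. For finite $N$, the bound is at most $Cr\log N/\Delta$ in every dimension.
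- The lower bound allows the kernel to depend on $r,\Delta,D$ and $N$. It also covers the probit likelihood, which amounts to adding $\mathbf 1[x=x']$ to the kernel.

### 2.4 Success Probability of AE on Test Data

For a distribution $P$ of labelled points and a sample size $m$, define
$$R_r(P,m)=\mathbb E_{\mathcal D\sim P^m}\,\mathbb E_{(x,y)\sim P}\sup_{|x_*-x|\le r}\operatorname{err}_{\mathcal D}(x_*,y).$$
Thus $R_0$ is the ordinary test error.

**Theorem 2.** *For each $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ with the following property. Suppose $d\ge C_\varepsilon$. For every kernel and every $\Delta>0$, there are a sample size $m<N$ and a distribution $P$, with finite $\Delta$-separated support in a ball of radius $4\Delta$, such that*
$$R_0(P,m)\le\varepsilon\qquad\text{and}\qquad R_r(P,m)\ge\frac18\quad\text{for }r=\frac{C_\varepsilon\Delta}d .$$

*Proof sketch.* Start from a single pair with different labels. In $T=O(\Delta/r)$ steps of length $r$, it can be deformed into any labelling of $2^{D-1}$ fixed points while the classes stay separated. If accuracy always implied robustness, each step would multiply the information needed to describe the labels by at most a constant (Lemmas 4 and 5). A typical labelling needs order $2^D$ bits, so $T$ cannot be small. See Appendix A.3. ∎

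### 2.5 Remarks on Theorem 2

- The order of the radius is optimal. By (1) and Theorem 1, the kernel (2) satisfies
$$R_r(P,m)\le R_0(P,m)+Crd/\Delta$$
for every $P$ with $\Delta$-separated support and every $m<N$.
- The attacker does not touch the training sample, and the labels contain no noise.

### 2.6 Success Probability of AE in GP Regression

**Theorem 3.** *There are absolute constants $c,C,D_0>0$ such that the following hold for $D\ge D_0$ and $\Delta>0$.*

*(a) For every continuous isotropic kernel $k(x,x')=p(|x-x'|^2)$, there are a $\Delta$-separated dataset of diameter at most $30\Delta$, a point $(x_+,+1)$ in it, and an input $x_*$ with*
$$|x_*-x_+|\le e^{-cD}\Delta,\qquad \mu_{\mathcal R}(x_*)\le-e^{cD}.$$
*This AE succeeds with probability at least $\Phi\big(e^{cD}/\sqrt{p(0)}\big)>1/2$.*

*(b) For some continuous isotropic kernel, $\mu_{\mathcal R}$ is $(C^D/\Delta)$-Lipschitz on every $\Delta$-separated dataset of diameter at most $30\Delta$.*

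*Proof sketch.* Every isotropic kernel has a scale at which its derivative obeys Gaussian-like estimates (Lemma 6). If that scale is short, data on four spheres make the mean exponentially negative at some point. If it is long, many slightly displaced spheres do the same (Lemma 7). Adding that point with label $+1$ repairs the mean only in an exponentially small neighborhood. See Appendix A.5. ∎

### 2.7 Remarks on Theorem 3

- Reducing the amplitude of $k$ reduces the predictive variance and leaves $\mu_{\mathcal R}$ unchanged. So (a) and (b) identify the best guaranteed radius on these datasets as $e^{-\Theta(D)}\Delta$.
- A fixed observation noise does not help. If each observation is repeated many times, the predictive mean tends to the interpolant.
- Part (a) extends, with other constants, to kernels $p(|M(x-x')|^2)$ with $M$ invertible. Pair the eigenvectors of $M^\top M$ across the median eigenvalue, and choose in each resulting plane a unit vector at which the quadratic form equals the median. The kernel is isotropic on the span of these $\lfloor D/2\rfloor$ vectors.

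## 3 Discussion

### 3.1 The Interpretation of the Theorems

Fix a small constant success probability. With no limit on the number of samples, the radius that the closest pair can guarantee is as follows.

| Classifier | Guaranteed radius |
|---|---|
| Distance rule of Section 1.1 | $\Theta(\Delta)$ |
| GP classification, best kernel | $\Theta(\Delta/D)$ |
| GP regression, any isotropic kernel | at most $e^{-cD}\Delta$ |

The two GP models differ in the signs of their weights. In classification, a positive example can only have a positive weight. In regression, it receives a negative weight whenever the other data predict a value above $1$ there. The proof of Theorem 3 for short-range kernels exploits this effect.

### 3.2 The Choice of Kernel Functions

The theorems set a limit on the design programme of [18]. An architecture or activation function whose infinite-width limit is a GP with a strictly positive definite kernel improves on the MSP of (2) by at most a constant factor.

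The likelihood can matter far more. The same kernel (2) is optimal in classification and exponentially fragile in regression. Yadav et al. [26] observe on several image datasets that kernel logistic regression withstands large attacks better than kernel ridge regression. This points in the same direction, although our theorems do not cover their setting.

### 3.3 Open Problems

- Does Theorem 3(a) hold for every continuous kernel?
- Does the upper bound of Theorem 1 hold when $\Delta$ is only the distance from the attacked point to the other class?

### 3.4 Limitations

- The results concern binary labels and Euclidean perturbations. The constants are not optimized, and we report no experiments.
- As in [18], the output is a sampled label and the attacker does not see the sample. Theorems 1 and 2 do not limit the deterministic rule that returns the more probable label. Theorem 3 does.
- The lower bounds fix the kernel before the data are seen. The datasets of Theorem 3 may be very large.
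- The upper bound controls the increase in error caused by an attack. It does not promise a small ordinary test error.

### 3.5 Conclusion

The closest pair alone certifies GP classification. The best such certificate loses a factor of order $\min(D,\log N)$ against the distance rule. For GP regression with an isotropic kernel, the worst-case loss is exponential in the dimension.

## A Appendix

### A.1 Known Results Used in the Proofs

We use Prékopa's theorem that marginals of log-concave functions are log-concave, and the following facts.

- **(F1)** Let $Y$ be a centred Gaussian vector $X$ conditioned on a convex set of positive probability. Then $\mathbb E\psi(Y-\mathbb EY)\le\mathbb E\psi(X)$ for every convex $\psi$ [11].
- **(F2)** A real log-concave variable $Y$ satisfies $\Pr(Y\le\mathbb EY)\ge1/e$, and its density is at most $1/\operatorname{sd}(Y)$ [17].
- **(F3)** A log-concave density on $\mathbb R^2$ with mean zero and identity covariance is at most $Ce^{-c|x|}$, with absolute constants [15].
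- **(F4)** A centred Gaussian vector satisfies $\Pr(|X_i|<t_i\ \forall i)\ge\prod_i\Pr(|X_i|<t_i)$ [23].
- **(F5)** If centred Gaussian vectors satisfy $\mathbb E(X_i-X_j)^2\le\mathbb E(X_i'-X_j')^2$ for all $i,j$, then $\mathbb E\max X_i\le\mathbb E\max X_i'$ (Sudakov–Fernique).

### A.2 Proof of the Upper Bound in Theorem 1

Rescale so that $\ell=1$ and $\Delta=30d$. The profile $\kappa(t)=(1+t)e^{-t}$ is decreasing and satisfies
$$e^{-t}\le\kappa(t)\le2e^{-t/2},\qquad|(\log\kappa)'|\le1,\qquad2(1-\kappa(t))\le t^2.\tag{3}$$
Fix a $\Delta$-separated dataset with at most $N$ points. Expectations are under the posterior. Put $Y_i=y_if(x_i)$ and $m(x)=\mathbb Ef(x)$.

The vector $Y$ has density $\pi(u)\propto\exp(-u^\top G^{-1}u/2)$ on the positive orthant, where $G_{ij}=y_iy_jk(x_i,x_j)$. Let $\sigma_i$ be the measure with density $\pi$ on the face $\{u_i=0\}$, and let $a_i>0$ be its mass. Define
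$$s_j=\sum_{i:\,y_i=y_j}a_ik(x_i,x_j),\qquad o_j=\sum_{i:\,y_i\ne y_j}a_ik(x_i,x_j).$$

**Lemma 1.** *We have $m(x)=\sum_iy_ia_ik(x,x_i)$, and hence $\mathbb EY_j=s_j-o_j$. Moreover, $\mathbb EY_j\ge(1-o_j)/2$.*

*Proof.* Let $\psi$ be smooth, and bounded with bounded gradient on the orthant. Integration by parts gives
$$\mathbb E[\psi(Y)(G^{-1}Y)_i]=\mathbb E\,\partial_i\psi(Y)+\int\psi\,d\sigma_i .$$
Taking $\psi=1$ gives $\mathbb EY=Ga$. Since $\mathbb E[f(x)\mid Y]$ is the kernel interpolant of the values $f(x_i)$, the formula for $m$ follows.

Next take $\psi(u)=1-e^{-u_j}\in[0,1]$, multiply the identity by $G_{ji}$ and sum over $i$. This gives
$$\mathbb EY_j\ge\mathbb E[Y_j\psi(Y)]\ge\mathbb Ee^{-Y_j}-o_j\ge1-\mathbb EY_j-o_j.\qquad∎$$

**Lemma 2.** *For every $j$, $o_j\le1/2$.*

*Proof.* Choose a maximal set of inputs with pairwise distances at least $d$, and call them centres. Assign each input to a nearest centre. The resulting cells have diameter at most $2d$, so each carries a single label. Put $a(B)=\sum_{i\in B}a_i$ for a cell $B$, and $A=\max_Ba(B)$.

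Consider the cells whose distance from $x_j$ lies in $[td,(t+1)d)$. Their centres are within $(t+2)d$ of $x_j$, so by volume there are at most $(2t+5)^D$ of them. There are also at most $N$. In either case of the definition of $d$, their number is at most $(2t+5)^d$. Cells of the opposite label have $t\ge30$. By (3) and $d\ge1$,
$$o_j\le2A\sum_{t\ge30}\big((2t+5)e^{-t/2}\big)^d\le A\Big(2\sum_{t\ge30}(2t+5)e^{-t/2}\Big)^d\le Ae^{-9d}.\tag{4}$$

Let $B$ attain $A$, and put $Z=\min_{i\in B}Y_i$. The function $t\mapsto\Pr(Z>t)$ is log-concave on $[0,\infty)$. At $0$ it has value $1$ and right derivative $-a(B)=-A$. It is therefore at most $e^{-At}$, so $\mathbb EZ\le1/A$.

For $j\in B$, Lemma 1, (3) and (4) give
$$\mathbb EY_j\ge Ae^{-2d}-Ae^{-9d}\ge\tfrac12Ae^{-2d}.$$
By (F1), $\mathbb E\max_{i\in B}(\mathbb EY_i-Y_i)$ is at most the prior expectation of $\max_{i\in B}f(x_i)$. That expectation is at most $\sqrt{2\log N}$. It is also at most $d\sqrt D$, by (3) and (F5) applied with the linear process $\langle g,x_i\rangle$, where $g$ is standard Gaussian. One of these two bounds is at most $2d^2$. Therefore
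$$\frac1A\ge\mathbb EZ\ge\tfrac12Ae^{-2d}-2d^2 .$$
So either $A\le1$ or $A\le6d^2e^{2d}\le e^{6d}$. Now (4) gives $o_j\le e^{-3d}$. ∎

**Lemma 3.** *If $(U,V)$ has a log-concave density on $\mathbb R^2$ and $U>0$ almost surely, then $\Pr(V\le0)\le C\|U-V\|_{L^2}/\mathbb EU$.*

*Proof.* Normalize $\mathbb EU=1$ and put $\delta=\|U-V\|_{L^2}$. Write $(U,V)$ as an affine image of a log-concave vector $X$ with mean zero and identity covariance, rotated so that $U=1+\alpha X_1$ with $\alpha>0$. Then $|U-V|\le\delta(1+|X|)$.

On the annulus $j-1\le|X|<j$, the event $V\le0$ forces $|1+\alpha X_1|\le2\delta j$. We claim that this strip meets the disc of radius $j$ in area at most $16\delta j^3$. If $2\delta j>1/2$, the whole disc has smaller area. Otherwise the strip meets the disc only if $\alpha j\ge1/2$, and then its width is $4\delta j/\alpha\le8\delta j^2$. By (F3), the probability is at most $\sum_{j\ge1}16\delta j^3\,Ce^{-c(j-1)}=O(\delta)$. ∎

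*Proof of the upper bound.* Since $\ell=1$, we must show that $\phi_k=O(r)$, and we may assume $r\le1$. Let $0<|x_*-x_j|\le r$, and put $U=Y_j$ and $V=y_jf(x_*)$. This pair has a log-concave density. Lemmas 1 and 2 give $\mathbb EU\ge1/4$.

By (F1) and (3), $\operatorname{sd}(U-V)\le r\le4r\,\mathbb EU$. Because $\log\kappa$ is 1-Lipschitz,
$$|\mathbb E(U-V)|\le(e^r-1)(s_j+o_j)\le2r(\mathbb EU+1)\le10r\,\mathbb EU .$$
Lemma 3 gives $\operatorname{err}_{\mathcal D}(x_*,y_j)\le14Cr$. ∎

### A.3 Proof of Theorem 2

Rescale so that $\Delta=1$. Let $S_0=\{(e_1,+1),(-e_1,-1)\}$, where $e_1$ is the first coordinate vector. For a dataset $S\supseteq S_0$, let $F(S)$ be minus the logarithm of the prior probability that $f$ has the signs prescribed by $S$. Define
$$\operatorname{cost}(S)=F(S)-F(S_0)=\mathrm{KL}(Q_S\,\|\,Q_{S_0})\ge0 .$$

The first lemma says that labels which a posterior predicts moderately well can be fitted exactly at comparable cost.

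**Lemma 4.** *For every $\eta>0$ there is $C_1=C_1(\eta)$, independent of the kernel, with the following property. If $S,S'\supseteq S_0$ and $\operatorname{err}_S(x,y)\le1/3$ for all $(x,y)\in S'$, then*
$$\operatorname{cost}(S')\le C_1(1+\operatorname{cost}(S))+\eta|S'| .$$

*Proof.* On the inputs of $S\cup S'$, write $f(x)=\langle w,u_x\rangle$, where $w$ has the standard Gaussian law $\gamma$ on $\mathbb R^M$. Then $Q_S$ is $\gamma$ conditioned on a convex cone. Let $h$ and $\Sigma$ be its mean and covariance. By (F1), $\Sigma\preceq I$.

Conditioning on a cone does not change the law of $|w|$. The differential entropy of $Q_S$ therefore equals $\frac M2\log(2\pi e)-F(S)$. Gaussians maximize entropy for a given covariance, so
$$\sqrt{\det\Sigma}\ge e^{-F(S)}.\tag{5}$$

The constraints of $S_0$ define a cone in a plane. Hence the mean $h_0$ of $Q_{S_0}$ lies in that plane, and $|h_0|^2\le2$. For any vector $v$, (F1) and Jensen's inequality give
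$$e^{|v|^2/2}\ge\mathbb E_{Q_{S_0}}e^{\langle v,w-h_0\rangle}\ge e^{-\operatorname{cost}(S)}\,\mathbb E_{Q_S}e^{\langle v,w-h_0\rangle}\ge e^{-\operatorname{cost}(S)+\langle v,h-h_0\rangle}.$$
Taking $v=h-h_0$ yields $|h-h_0|^2\le2\operatorname{cost}(S)$, and so
$$|h|^2\le4(1+\operatorname{cost}(S)).\tag{6}$$

For $(x,y)\in S'$, let $\sigma_x=|\Sigma^{1/2}u_x|$. The hypothesis and (F2) imply
$$y\langle h,u_x\rangle\ge(1/e-1/3)\sigma_x\ge\sigma_x/30 .$$
Choose $s$ with $1-2\Phi(-s)\ge e^{-\eta}$, and let
$$Z=\{w:\ |\langle w,u_x\rangle|<s\sigma_x\text{ for all inputs }x\text{ of }S'\}.$$
Every vector in $30sh+Z$ gives the correct signs on $S'$. Since $Z$ is symmetric,
$$e^{-F(S')}\ge\gamma(30sh+Z)\ge e^{-450s^2|h|^2}\gamma(Z).$$
Since $\Sigma\preceq I$, the density of $\gamma$ is at least $\sqrt{\det\Sigma}$ times that of $\mathcal N(0,\Sigma)$. By (F4) and (5), $\gamma(Z)\ge e^{-F(S)-\eta|S'|}$. Together with (6), this proves the lemma with $C_1=1800s^2+1$. ∎

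**Constants.** Take $\eta=\varepsilon/10$. Choose an integer $C_2\ge10C_1/\varepsilon$ with $2(0.95)^{C_2}\le\min(\varepsilon/2,\,0.1)$, and put $B=2C_2$. Choose an odd integer $J$ such that the majority of $J$ independent votes, each wrong with probability at most $0.48$, is wrong with probability at most $0.01$.

Put $n=2^{D-1}$, and let $T$ be the largest integer with $(JB)^T\le2^{d/2}$. If $C_\varepsilon$ is large enough and $d\ge C_\varepsilon$, then
$$T\ge1,\qquad5/T\le C_\varepsilon/d,\qquad B^T<N,\qquad(JB)^T<0.0008\,n.\tag{7}$$
Suppose that the conclusion of the theorem fails for some kernel.

**The deformation.** By volume, there are $z_1,\dots,z_n\perp e_1$ with $|z_i|\le4$ and pairwise distances at least $2$. Fix $y\in\{\pm1\}^n$, and put
$$x_i^t=(1-t/T)\,y_ie_1+(t/T)\,z_i,\qquad t=0,\dots,T.$$
These points lie in the ball of radius $4$, and $|x_i^{t+1}-x_i^t|\le5/T$.

For each $t$, the points $(x_i^t,y_i)$ together with $S_0$ are 1-separated. Indeed, with $\tau=t/T$, two moving points of opposite labels have squared distance at least $4(1-\tau)^2+4\tau^2\ge2$. Also, $x_i^t$ is at distance at least $2-\tau$ from $-y_ie_1$.

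Call $A\subseteq\{1,\dots,n\}$ *$t$-cheap* if some dataset $S\supseteq S_0$ satisfies
$$1+\operatorname{cost}(S)\le B^t,\qquad\operatorname{err}_S(x_i^t,y_i)\le1/3\quad\text{for all }i\in A.$$
The full index set is 0-cheap, with $S=S_0$.

**Lemma 5.** *If $t<T$ and $A$ is $t$-cheap, there is a random $(t+1)$-cheap set $A'\subseteq A$ with $\Pr(i\in A')\ge0.53$ for all $i\in A$.*

*Proof.* We may assume $A\ne\emptyset$. By the minimax theorem, it suffices to find, for each probability distribution $\nu$ on $A$, a $(t+1)$-cheap subset of $\nu$-measure at least $0.53$.

Let $P$ put mass $1/20$ on each point of $S_0$ and mass $0.9\nu(i)$ on $(x_i^t,y_i)$. Let $S_j$ consist of $S_0$ and the first $j$ independent samples from $P$. Put $m=C_2B^t$. Lemma 4 gives, for every realization and every $j\le2m$,
$$\operatorname{cost}(S_j)\le C_1B^t+\frac\varepsilon{10}(2m+2)\le\frac{\varepsilon m}2.\tag{8}$$

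If $p_j$ denotes $\operatorname{err}_{S_j}$ at sample $j+1$, then
$$\operatorname{cost}(S_{j+1})-\operatorname{cost}(S_j)=-\log(1-p_j)\ge p_j .$$
Summing and using (8), we find $j\in[m,2m)$ with $\mathbb Ep_j\le\varepsilon/2$. The first $j$ samples already contain $S_0$, except with probability at most $\min(\varepsilon/2,0.1)$. Hence $R_0(P,j)\le\varepsilon$.

We have $j<2m=B^{t+1}<N$. Since the theorem is assumed to fail, $R_{5/T}(P,j)<1/8$. Thus some realization of the first $j$ samples contains $S_0$ and satisfies
$$\sum_i\nu(i)\operatorname{err}_{S_j}(x_i^{t+1},y_i)\le\frac1{8\cdot0.9\cdot0.9}<\frac{0.47}3 .$$
By Markov's inequality, the indices with error at most $1/3$ have $\nu$-measure at least $0.53$. They form a $(t+1)$-cheap set, because (8) gives $1+\operatorname{cost}(S_j)\le2m=B^{t+1}$. ∎

**Counting the labellings.** Let $\pi_T$ be the law of $(\operatorname{sign}f(z_i))_{i\le n}$ under $Q_{S_0}$. For $t<T$, let $\pi_t$ be the law of the coordinatewise majority of $J$ independent draws from $\pi_{t+1}$. These laws do not depend on $y$.

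We claim that every $t$-cheap set $A$ admits a law $\Lambda$ of a vector $v\in\{\pm1\}^n$ with
$$\Lambda(v_i\ne y_i)\le0.48\quad(i\in A),\qquad\mathrm{KL}(\Lambda\,\|\,\pi_t)\le J^{T-t}B^T.\tag{9}$$
For $t=T$, take the law of the signs under the posterior that witnesses cheapness, and use the data processing inequality.

For $t<T$, draw $A'$ from Lemma 5. Then take the majority of $J$ independent draws from the law assigned to $A'$ at time $t+1$. Each coordinate in $A$ is wrong with probability at most $0.47+0.01$. Given $A'$, additivity and data processing bound the divergence from $\pi_t$ by $J\cdot J^{T-t-1}B^T$. Convexity preserves this bound when we average over $A'$. This proves (9) by backward induction.

Apply (9) at $t=0$ to the full index set. For every $y$, we obtain a law $\Lambda_y$ with $\mathbb E_{\Lambda_y}\langle v,y\rangle\ge0.04n$ and $\mathrm{KL}(\Lambda_y\|\pi_0)\le(JB)^T$. The variational inequality for relative entropy gives, for $\lambda>0$,
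$$0.04\lambda n\le(JB)^T+\log\mathbb E_{\pi_0}e^{\lambda\langle v,y\rangle}.$$
Average over uniform $y$. By Jensen's inequality, the last term averages to at most $n\log\cosh\lambda\le n\lambda^2/2$. With $\lambda=0.04$, we get $0.0008n\le(JB)^T$, contradicting (7). ∎

### A.4 Proof of the Lower Bound in Theorem 1

Fix a kernel, write $\phi=\phi_k(r;\Delta,N)$, and let $C_*$ be the constant of Theorem 2 for $\varepsilon=1/16$.

Suppose $d\ge2C_*$. Apply Theorem 2 with separation $2\Delta$, so that the attack radius is $\rho=2C_*\Delta/d\le\Delta$. Since $R_\rho-R_0\ge1/16$, there are a sample $\mathcal D$, a support point $(x,y)$ and an input $x_*$ within $\rho$ of $x$ such that
$$\operatorname{err}_{\mathcal D}(x_*,y)-\operatorname{err}_{\mathcal D}(x,y)\ge1/17 .$$
Any point of the segment $[x,x_*]$ can be added to $\mathcal D$ with label $y$, giving a $\Delta$-separated dataset of size at most $N$. Applying (1) along the segment gives $1/17\le\lceil\rho/r\rceil\phi$.

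Suppose instead $d<2C_*$. Take $\mathcal D=\{(\Delta e_1,+1),(-\Delta e_1,-1)\}$, and apply (1) along the segment from each input to the origin. This gives
$$1=\operatorname{err}_{\mathcal D}(0,+1)+\operatorname{err}_{\mathcal D}(0,-1)\le2\lceil\Delta/r\rceil\phi .$$
In both cases, $\phi\ge c\min\{1,rd/\Delta\}$. ∎

### A.5 Proof of Theorem 3

Fix a small absolute constant $\varepsilon>0$, and put $b=\lfloor\varepsilon D\rfloor$. The notation $O(\varepsilon)$ hides absolute constants. All estimates hold once $\varepsilon$ is small enough and $D$ is large enough in terms of $\varepsilon$, uniformly in the kernel.

**Lemma 6.** *After a change of the unit of length and multiplication of $k$ by a positive constant, we have $L:=10\Delta\ge1$, and $q=-p'$ satisfies*
$$|q(s)|\le L^{-2b}+\bar q(s)\quad(s>0),\qquad\text{where }\bar q(s)=8b\big[(es)^{1-b}+(es)^{-1-b}\big],\tag{10}$$
$$q(s)\ge e^{-b(s+O(\varepsilon))}\quad(1/2\le s\le10).\tag{11}$$

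*Proof.* Let $\Omega_D(u)=\Gamma(D/2)(2/u)^{D/2-1}J_{D/2-1}(u)$. Schoenberg's theorem [22] gives $p(s)=\int\Omega_D(t\sqrt s)\,dS(t)$ for a finite positive measure $S$ on $[0,\infty)$. Since $k$ is not constant, $S$ is not concentrated at $0$.

Put $\nu=D/2$. We use the following classical facts [25]. First, $\Omega_D'(u)=-(u/D)\Omega_{D+2}(u)$ and $|J_\nu|\le1$. Second, $\Omega_{D+2}(u)=\prod_i(1-u^2/j_i^2)$, where $j_i>\nu$ and $\sum_ij_i^{-2}=1/(4\nu+4)$.

Define $W(x)=\Omega_{D+2}\big(2\sqrt{(\nu+1)x}\big)$, so that $|W|\le1$. Put $x_0=\nu^2/(4\nu+4)\in[D/9,D/8]$. The product formula and Stirling's formula give, respectively,
$$e^{-x/(1-x/x_0)}\le W(x)\le e^{-x}\quad(x<x_0),\qquad|W(x)|\le e^{-D/7}(x_0/x)^{\nu/2}\quad(x\ge x_0).\tag{12}$$
It follows that
$$|W(x)|\le\big(\lambda/(ex)\big)^\lambda\qquad(x>0,\ \lambda=b\pm1).\tag{13}$$
For $x<x_0$, this holds because $x^\lambda e^{-x}\le(\lambda/e)^\lambda$. For $x\ge x_0$, it holds because $\lambda\le\nu/2$ and $\lambda\log(ex_0/\lambda)\le D/7$.

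Differentiation under the integral, justified by (12), gives
$$q(s)=\int_0^\infty W(bs\tau)\,dG(\tau).$$
Here $G$ is the distribution function of the image of $t^2dS(t)/(2D)$ under $\tau=t^2/(4(\nu+1)b)$. It is nonzero, nondecreasing and right-continuous, and it grows at most linearly. Hence $G(\tau)/\tau^b$ attains a positive maximum on $[L^{-2},\infty)$.

A change of the unit of length preserves $L^2\tau$. Choose the unit so that the maximizer is $\tau=1$, and the amplitude so that $G(1)=1$. Then
$$L\ge1,\qquad G(\tau)\le\tau^b\quad(\tau\ge L^{-2}).$$
Integration by parts gives
$$\int_{(L^{-2},1]}\tau^{1-b}\,dG\le b,\qquad\int_{(1,\infty)}\tau^{-1-b}\,dG\le b+1 .$$
Use $|W|\le1$ on $(0,L^{-2}]$. On the other two ranges, use (13) with $\lambda=b-1$ and $\lambda=b+1$, respectively. This proves (10).

For (11), put $\tau_1=x_0/(bs)\in[1,1/\varepsilon]$. The integrand is nonnegative for $\tau\le\tau_1$. Keep the range $(0,1]$, and bound the range $(\tau_1,\infty)$ by (12) and integration by parts. We obtain
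$$q(s)\ge e^{-bs/(1-10b/x_0)}-2e^{-D/7}\tau_1^b .$$
For small $\varepsilon$, the second term is at most half of the first. ∎

Neither normalization affects the claims about $\mu_{\mathcal R}$, so we adopt both. Put $h=e^{-b/10}$.

**Lemma 7.** *There are a dataset with inputs in $e_1^\perp$ and a point $z\in he_1+e_1^\perp$ such that:*

- *the regression mean $u$ satisfies $u(z)\le-e^{0.4b}$;*
- *some input is within distance $2$ of $z$;*
- *adding $(z,+1)$ gives a $\Delta$-separated dataset of diameter at most $30\Delta$.*

*Proof.* Choose mutually orthogonal subspaces $E_1,E_2$, both orthogonal to $e_1,e_2,e_3$, of dimension $n=\lfloor(D-3)/2\rfloor$. Let $\xi$ be the squared distance between two independent uniform points of the unit sphere in $\mathbb R^n$. Then $\xi/4$ has the $\mathrm{Beta}(\frac{n-1}2,\frac{n-1}2)$ law. For $\lambda=b\pm1$,
$$\mathbb E(\xi/2)^{-\lambda}=\prod_{j=1}^\lambda\frac{n-1-j}{n-1-2j}=e^{O(\varepsilon)b}.$$
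Consequently,
$$\mathbb E\,\bar q(a\xi)\le e^{-b(1+\log(2a)-O(\varepsilon))}\qquad(a=1/2,\ 1).\tag{14}$$

**Case 1: $\Delta\ge1$.** Here $L\ge10$. Put
$$\kappa(s)=p(s)-p(s+L^2)=\int_s^{s+L^2}q .$$
Lemma 6 gives
$$|\kappa(s)|\le100^{1-b}+s\bar q(s)\quad(s>0),\qquad\kappa(s)\ge e^{-b(s+O(\varepsilon))}\quad(1/2\le s\le2).\tag{15}$$
For the second bound, use (11) on $[s,10]$. The rest of the integral has absolute value at most $100^{1-b}+10\bar q(10)\le e^{-3b}$.

Let $\Sigma_1$ be the unit sphere of $E_1$ translated by $-e_3/\sqrt8$. Let $\Sigma_2$ be the sphere of radius $1/\sqrt2$ in $E_2$. Label both $+1$, and label their translates by $Le_2$ with $-1$. Put $z=e_3/\sqrt8+he_1$. The separation is at least $L$, and the diameter is at most $L+3\le13\Delta$.

With $w$ uniform on $\Sigma_j$, define
$$g_j=\mathbb E\big[k(\cdot,w)-k(\cdot,w+Le_2)\big]\in\mathcal H .$$
The function $g_j$ equals a constant $K_{ij}$ on $\Sigma_i$, and equals $-K_{ij}$ on $\Sigma_i+Le_2$. Moreover $\langle g_i,g_j\rangle_{\mathcal H}=2K_{ij}$. Put $v_j=g_j(z)$. By (14) and (15),
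$$K_{11}=\mathbb E\kappa(\xi)\le e^{-1.69b},\qquad K_{22}=\mathbb E\kappa(\xi/2)\le e^{-0.99b},\qquad K_{12}=\kappa(13/8)\ge e^{-1.63b},$$
$$|v_1|=|\kappa(3/2+h^2)|\le e^{-1.40b},\qquad v_2=\kappa(5/8+h^2)\ge e^{-0.63b}.$$

The matrix $K$ is nonsingular. Otherwise $g_1$ and $g_2$ would be proportional, giving $v_1K_{22}=v_2K_{12}$, which these estimates exclude. So a combination $u_\infty$ of $g_1,g_2$ interpolates the labels on all four spheres, and
$$u_\infty(z)=\frac{v_1(K_{22}-K_{12})+v_2(K_{11}-K_{12})}{\det K}.$$
The term $-v_2K_{12}$ dominates each of the other three by an exponential factor, and $0<\det K\le K_{11}K_{22}$. Therefore $u_\infty(z)\le-\frac12e^{0.42b}$.

Take increasing finite subsets of the four spheres with dense union. Their interpolants are the orthogonal projections of $u_\infty$ onto the corresponding spans of kernel sections. Since $u_\infty$ lies in the closure of the union of these spans, the interpolants converge to it in $\mathcal H$, and hence at $z$. A large enough subset has the required properties.

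**Case 2: $1/10\le\Delta<1$.** For $x\perp E_1$, let $g_x=\mathbb E\,k(\cdot,x+\theta)$, where $\theta$ is uniform on the unit sphere of $E_1$. By (10) and (14),
$$\|g_x-g_{x'}\|_{\mathcal H}^2=2\,\mathbb E\big[p(\xi)-p(\xi+|x-x'|^2)\big]\le2|x-x'|^2\big(1+\mathbb E\bar q(\xi)\big)\le4|x-x'|^2.\tag{16}$$

A cap $\{\langle\theta,v\rangle>1/2\}$ of the unit sphere has measure at most $e^{-n/8}$. So there are unit vectors $z_1,\dots,z_M\in E_2$ with pairwise distances at least $1$, where $M$ is even and $M\ge e^{D/20}$. Put $\delta=M^{-1/2}$.

Choose the signs $y_{2j}=-y_{2j-1}$ uniformly and independently for different $j$. By (16), $\mathbb E\|\sum_iy_ig_{z_i}\|^2\le8M$. Fix signs for which $\|M^{-1}\sum_iy_ig_{z_i}\|\le3\delta$, and put $x_i=z_i+\delta y_ie_2$.

Approximate each $g_{x_i}$ within $\delta$ by a finite average $\hat g_i$ of sections $k(\cdot,x_i+\theta)$. The dataset consists of the points $x_i+\theta$ used in these averages, labelled $y_i$. It is 1-separated. By (16), $\|M^{-1}\sum_iy_i\hat g_i\|\le6\delta$. Its interpolant $u=\sum_w\alpha_wk(\cdot,w)$ therefore satisfies
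$$1=\Big\langle u,\ M^{-1}\sum_iy_i\hat g_i\Big\rangle\le6\delta\|u\|.\tag{17}$$

Put $z^\pm=\pm e_2+he_1$. An input $w$ with label $y_w$ has $|w-z^\pm|^2=2+h^2+(1\mp\delta y_w)^2$. Hence
$$k(z^+,w)-k(z^-,w)=y_w\,\omega,$$
where $\omega$ is the integral of $q$ over a fixed interval of length $4\delta$ inside $[2.9,3.1]$. By (11), $\omega\ge\delta e^{-4b}$. Since $\sum_w\alpha_wy_w=\|u\|^2$, (17) gives
$$u(z^+)-u(z^-)=\omega\|u\|^2\ge\frac{e^{-4b}}{36\delta}\ge\frac{e^{D/40-4b}}{36}\ge2e^{0.4b}.$$
So $|u(z)|\ge e^{0.4b}$ for one choice of $z\in\{z^+,z^-\}$. Reverse all labels if necessary to make $u(z)$ negative. The distance from $z$ to each input lies in $[1,2]$, and the total diameter is at most $3\le30\Delta$. ∎

*Proof of Theorem 3(a).* Take the dataset and the point $z$ of Lemma 7. Let $x_*=z-2he_1$ be the mirror image of $z$ in $e_1^\perp$. Let $k_1$ be the posterior covariance given that dataset, and put $\beta=p(0)-p(4h^2)>0$. The points $z$ and $x_*$ have the same distances to all inputs, so
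$$u(x_*)=u(z),\qquad k_1(z,z)-k_1(x_*,z)=\beta .$$

Some input $x$ is within distance $2$ of $z$. Join it to $z$ by $\lceil1/h\rceil$ steps of length exactly $2h$. The triangle inequality in $\mathcal H$ gives
$$0<k_1(z,z)\le\|k(\cdot,z)-k(\cdot,x)\|^2\le2\beta\lceil1/h\rceil^2\le8\beta/h^2 .$$

Now add $x_+=z$ with label $+1$. The Gaussian conditioning formula gives
$$\mu_{\mathcal R}(x_*)=u(x_*)+(1-u(z))\frac{k_1(x_*,z)}{k_1(z,z)}=1-(1-u(z))\frac\beta{k_1(z,z)}\le1-\frac{e^{0.2b}}8 .$$
Also $|x_*-x_+|=2h\le20e^{-b/10}\Delta$. Both claimed inequalities follow with $c=\varepsilon/20$. The probability bound follows because the predictive variance is at most $p(0)$. ∎

*Proof of Theorem 3(b).* Rescale so that $\Delta=2$. Let $V$ be the volume of the unit ball, and put
$$\psi(x)=(1-|x|)_+,\qquad k(x,x')=\int\psi(x-v)\psi(x'-v)\,dv .$$
This is a continuous isotropic kernel, since distinct translates of $\psi$ are linearly independent. Note that $\int\psi=V/(D+1)$.

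The open unit neighborhoods of the two classes are disjoint and lie in a ball of radius $61$. Let $g$ equal $\pm(D+1)/V$ on them, according to the label, and $0$ elsewhere. Then $\psi*g$ interpolates the labels, so
$$\|\mu_{\mathcal R}\|_{\mathcal H}\le\|\psi*g\|_{\mathcal H}\le\|g\|_{L^2}\le(D+1)\,61^{D/2}V^{-1/2}.$$
Finally,
$$\|k(\cdot,x)-k(\cdot,x')\|_{\mathcal H}=\|\psi(x-\cdot)-\psi(x'-\cdot)\|_{L^2}\le\sqrt{2V}\,|x-x'| .$$
Thus $\mu_{\mathcal R}$ has Lipschitz constant at most $\sqrt2\,(D+1)\,61^{D/2}\le C^D/\Delta$. ∎
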